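# Estimation of the extreme conditional tail expectation for Box-Cox transforms of heavy-tailed distributions, up to and at the integrability boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

For a heavy-tailed loss with extreme-value index $\gamma$, the conditional tail expectation of the Box-Cox transform of order $a$ is finite if $a\gamma<1$, infinite if $a\gamma>1$, and can be either if $a\gamma=1$. Allouche, El Methni and Girard established the asymptotic normality of reduced-bias estimators at extreme levels for fixed orders with $a\gamma<1$. We extend their result to orders approaching $1/\gamma$ and to the critical order itself. The assumptions are a second-order condition, on an iterated logarithmic scale in the critical case, and growth conditions on the number of order statistics. We also construct one estimator, free of tuning parameters, that handles every order $a>0$ for every heavy-tailed distribution with a logarithmico-exponential density. Almost surely, it eventually returns $+\infty$ when the risk measure is infinite. Otherwise it is strongly consistent at levels $p_n\le 1/n$ with $\log(1/(np_n))=o(\sqrt{\log n})$. It is asymptotically minimax, constant included, over critical classes of Hall type, where the rates are logarithmic. Under the usual second-order condition alone, no estimator is consistent at the critical order.

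**Keywords:** Conditional tail expectation, Heavy tails, Critical moment, Bias reduction, Asymptotic normality, Minimax estimation.

**MSC classification codes:** 62G32, 62G20, 62C20.

## 1 Introduction

Let $X$ be a loss with distribution function $F$ and Value-at-Risk $q(p)=F^{\leftarrow}(1-p)$. The conditional tail expectation (CTE) averages the quantiles beyond $q(p)$. Allouche, El Methni and Girard [1] apply it to the Box-Cox transform $K_a(x)=(x^a-1)/a$, which gives
$$\mathcal M_a(p)=\frac1p\int_0^pK_a(q(s))\,ds .$$
For continuous $F$, this is $\mathbb E(K_a(X)\mid X>q(p))$. The CTE equals $1+\mathcal M_1$, and $1+a\mathcal M_a$ is the conditional tail moment of [9].

If $X$ is heavy-tailed with index $\gamma>0$ and $a\gamma<1$, Karamata's theorem yields
$$1+a\mathcal M_a(p)\sim\frac{q(p)^a}{1-a\gamma},\qquad p\to0.\tag{1}$$
The strict inequality is assumed for the mean in [17], for the CTE in [16, 7], for the bias-corrected peaks-over-threshold estimator of [20], and for the higher-order corrections of [2]. In [6], infinite expectations are avoided by passing to logarithms. Recent work on bias-aware inference for $\gamma$, such as [23], concerns tails that are asymptotically pure powers. For such tails the moment of order $1/\gamma$ is infinite.

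The main result of [1] concerns $k_n$ upper order statistics and an extrapolation factor $d_n=k_n/(np_n)$. Suppose that the second-order condition holds with $\rho<0$, that $\sqrt{k_n}$ times its auxiliary function converges, and that $d_n\to\infty$ with $\log d_n=o(\sqrt{k_n})$. With suitable second-order estimates and the corrected Hill estimator [5], their reduced-bias estimators satisfy
$$\frac{\sqrt{k_n}}{\log d_n}\,\frac{\widehat{\mathcal M}_a-\mathcal M_a(p_n)}{1+a\mathcal M_a(p_n)}\xrightarrow{d}\mathcal N(0,\gamma^2).\tag{2}$$
The order $a$ is fixed, with $2a\gamma<1$ for the direct estimator [1, Theorem 5] and $a\gamma<1$ for the indirect one [1, Corollary 1].

The risk measure can nevertheless be finite at $a\gamma=1$. This happens when $\log X$ is inverse Gaussian or normal inverse Gaussian. The ratio $\mathcal M_a(p)/q(p)^a$ then diverges, so (1) breaks down. In the first example, the Hill-based indirect estimator recovers only one third of its target (Section 4). We know of no earlier estimation theory for this case.

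We replace (1) by a sequence of approximations indexed by a *depth* $j\ge0$. Depth 0 is (1), and the positive depths cover the boundary. We obtain three kinds of results.

- Under a second-order condition at any depth, (2) holds with an explicit normalization in place of $\log d_n$ (Theorem 2). This recovers (2) at depth 0 and allows $a$ to approach $1/\gamma$.
- For sufficiently regular tails, the depth can be selected from the data. The resulting estimator decides whether $\mathcal M_a$ is finite, and is strongly consistent at moderately extreme levels (Theorem 3). It is exactly minimax over critical Hall-type classes (Theorem 4).
- We determine the minimax rate over a class that straddles the boundary (Theorem 5). We also show that the ordinary second-order condition does not suffice at the boundary (Theorem 6).

Several ingredients are classical. The depths correspond to the convergence tests of d'Alembert, Raabe and Bertrand, and Proposition 1 is an instance of asymptotic integration in Hardy fields [13, 18]. Extrapolation on the scale $\log(1/p)$ is used for quantiles in [21]. The centring of the Hill estimator in Lemma 1 follows [11], and estimating $\rho$ from differences of Hill estimators is in the spirit of [8]. The lower bounds alter the unobserved tail, as in [3, 12].

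Section 2 introduces the estimators and Section 3 states the results. Examples are given in Section 4, proofs in Appendix A, and the calculations for the examples in Appendix B.

## 2 Statistical framework

Let $X_1,\dots,X_n$ be independent copies of $X$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$. Assume that $U(t)=q(1/t)$ is regularly varying with index $\gamma>0$. Orders $a\le0$ raise no integrability question, so we take $a>0$. By Karamata's representation [4, Theorem 1.3.1], for large $x$,
$$\log U(e^x)=\psi(x)+r(x),\qquad g(x):=\psi'(x)\to\gamma,\qquad r(x)\to0,\tag{3}$$
where $\psi$ is locally absolutely continuous. Each condition below is required for one such representation, and "$r=0$" means that $r$ vanishes eventually. With $\phi(x)=e^{a\psi(x)-x}$,
$$p\,(1+a\mathcal M_a(p))=T(\log(1/p)),\qquad T(x)=\int_x^\infty\phi(s)e^{ar(s)}\,ds.\tag{4}$$

Define $u_0(x)=x$, $u_{j+1}=\log u_j$, $D_0=1$ and $D_{j+1}=u_jD_j$. Then $u_j'=1/D_j$ and $\omega_j:=D_j'/D_j=\sum_{i=1}^j1/D_i$. The *local index at depth $j$* is
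$$c_j(x)=D_j(x)\,\bigl(1-ag(x)-\omega_j(x)\bigr).\tag{5}$$
For instance, $c_0=1-ag$ and $c_1=x(1-ag)-1$. The function $V_j=D_j\phi$ satisfies
$$\phi\,dx=V_j\,du_j,\qquad d\log V_j=-c_j\,du_j.\tag{6}$$
If $r=0$ and $c_j$ is a constant $c>0$, then $T(y)=V_j(x)\,c^{-1}e^{-c(u_j(y)-u_j(x))}$ for $x\le y$. Our estimators are the empirical versions of this formula.

Let $(k_n)$ be an intermediate sequence, that is $k_n\to\infty$ and $k_n/n\to0$, and let $p_n\le k_n/n$. Put
$$x_n=\log(n/k_n),\qquad y_n=\log(1/p_n),\qquad\Delta_j=u_j(y_n)-u_j(x_n).$$
For a function $f$, write $\overline f=\int_0^\infty f(x_n+s)e^{-s}ds$, and let $m_j=\overline{1/D_j}$. The Hill estimator [14],
$$H_n=\frac1{k_n}\sum_{i=1}^{k_n}\log\frac{X_{n-i+1,n}}{X_{n-k_n,n}},$$
estimates $\overline g$. We therefore set
$$\hat\kappa_j=1-aH_n-\sum_{i=1}^jm_i,\qquad\hat c_j=\hat\kappa_j/m_j,$$
and define the estimator at depth $j$ by
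$$1+a\widehat{\mathcal M}_a^{(j)}=d_n\,X_{n-k_n,n}^a\,\frac{D_j(x_n)}{\hat c_j}\,e^{-\hat c_j\Delta_j}.\tag{7}$$
An estimator is set to $+\infty$ when its estimated index is not positive or its formula is undefined. For $j=0$, (7) is the indirect estimator of [1], built on the Weissman estimator [22].

The data-driven depth is
$$\hat\jmath=\min\bigl\{i\ge0:\ u_i(x_n)\ge1,\ |\hat\kappa_i|\ge\sqrt{m_im_{i+1}}\bigr\}.\tag{8}$$
We denote by $\widehat{\mathcal M}_a^\star$ the estimator $\widehat{\mathcal M}_a^{(\hat\jmath)}$ computed with $k_n^\star=\lceil\exp((\log\log n)^2)\rceil$ order statistics. The error of an estimator $\widetilde{\mathcal M}$ is measured by
$$\mathcal E(\widetilde{\mathcal M})=\log\frac{1+a\widetilde{\mathcal M}}{1+a\mathcal M_a(p_n)}.$$

## 3 Asymptotic results

Paragraph 3.1 collects the tail conditions. A given depth is studied in Paragraph 3.2, the data-driven depth in Paragraph 3.3, and optimality in Paragraph 3.4.

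### 3.1 Conditions on the tail

The second-order condition at depth $j$ is the following.

**(S$_j$)** One has $c_j=c+A$ with $c>0$, where $A$ has eventually constant sign and $|A(x)|$ is a regularly varying function of $e^{u_j(x)}$ with index $\rho<0$. Moreover, $r=o(A/D_j)$.

Under the assumptions of [1, Theorem 5], one has $\log U(e^x)=\text{const}+\gamma x+\beta\gamma e^{\rho x}/\rho+o(e^{\rho x})$; see [10, Theorem B.2.2]. For such a tail and $a\gamma<1$, (S$_0$) holds with $c=1-a\gamma$ and $A(x)=-a\beta\gamma e^{\rho x}$. For $j\ge1$, (S$_j$) forces $a\gamma=1$.

Two first-order conditions will also be used.

**(R$_j$)** One has $r=0$, $g$ is $C^1$, $\liminf c_j>0$, $xc_j'/c_j=O(1)$ and $D_j\,(1/c_j)'\to0$.

**(I$_j$)** One has $r=0$ and $\limsup c_j<0$.

Recall that a Hardy field is a field of germs at $+\infty$ closed under differentiation. Each of its elements has a limit in $[-\infty,\infty]$. Call $F$ *tame* if $\log U(e^x)$ belongs to a Hardy field with two properties:

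- it contains the real constants and is closed under $\exp$, $\log|\cdot|$ and antiderivatives;
- each of its germs tending to $+\infty$ eventually exceeds some $u_i$.

The germs definable in the Pfaffian closure of the real field form such a field. Indeed, this structure is o-minimal and defines $\exp$ and antiderivatives [19], and each of its germs is bounded by an iterate of $\exp$ [15]. Applying this bound to inverse functions gives the second property. Hence a heavy-tailed $F$ is tame whenever its density near infinity is *logarithmico-exponential*, that is, built from constants and $x$ by finitely many arithmetic operations, exponentials and logarithms.

**Proposition 1 (Tail approximation).**

*(i) Under (R$_j$), $\mathcal M_a$ is finite and, with $x=\log(1/p)$,*
$$1+a\mathcal M_a(p)\sim\frac{q(p)^a}{1-ag(x)-\omega_j(x)},\qquad p\to0.$$

*(ii) Under (I$_j$), $\mathcal M_a$ is infinite.*

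*(iii) If $F$ is heavy-tailed and tame, then for each $a>0$ there is a $j$ such that (R$_j$) or (I$_j$) holds.*

### 3.2 Estimators at a given depth

Let $r_n=\sup_{x\ge x_n-1}|r(x)|$ and $\tilde c_j=\overline{c_j/D_j}\,/m_j$. When $\tilde c_j>0$, the extrapolation bias is
$$b_n=\log\frac{V_j(x_n)\,e^{-\tilde c_j\Delta_j}}{\tilde c_j\,T(y_n)}.$$
In what follows, $\xi_n\xrightarrow{d}\mathcal N(0,1)$ is a sequence that does not depend on $a$, $p_n$ or $j$. The expansions below therefore hold jointly for finitely many orders.

**Theorem 1 (Given depth).** *Assume (3) and that $\mathcal M_a$ is finite. Suppose that $\sqrt{k_n}\,r_n\to0$, $\sqrt{k_n}\,\tilde c_j/D_j(x_n)\to+\infty$ and $L_n:=D_j(x_n)(\Delta_j+1/\tilde c_j)\to\infty$. Then*
$$\mathcal E(\widehat{\mathcal M}_a^{(j)})=b_n+\frac{a\gamma L_n}{\sqrt{k_n}}\,(\xi_n+o_P(1)).$$
*If also $L_n/\sqrt{k_n}\to0$ and $b_n=o(L_n/\sqrt{k_n})$, then $\widehat{\mathcal M}_a=\widehat{\mathcal M}_a^{(j)}$ satisfies*
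$$\frac{\sqrt{k_n}}{L_n}\,\frac{\widehat{\mathcal M}_a-\mathcal M_a(p_n)}{1+a\mathcal M_a(p_n)}=\gamma\,\xi_n+o_P(1).\tag{9}$$

Polynomial rates are thus possible at the boundary.

**Corollary 1 (Critical order, power remainder).** *Suppose that $U(t)^a=Ct(\log t)^{-1-c}(1+O(t^{-\tau}))$ with $C,c,\tau>0$. If $k_n=o(n^{2\tau/(1+2\tau)})$ and $L_n=x_n(\log(y_n/x_n)+1/c)=o(\sqrt{k_n})$, then $\widehat{\mathcal M}_a^{(1)}$ satisfies (9).*

When $k_n$ and $1/p_n$ are powers of $n$, $L_n$ is of order $\log n$, so the rate has the same order as in (2).

We now remove the bias under (S$_j$). For $c>0$, $\rho\le0$ and $\Delta\ge0$, let
$$G(c,\rho,\Delta)=\int_0^\infty e^{\rho v-c(v-\Delta)_+}\,dv=\begin{cases}\dfrac1\rho\left(\dfrac{c\,e^{\rho\Delta}}{c-\rho}-1\right),&\rho<0,\\[2mm]\Delta+1/c,&\rho=0.\end{cases}$$
Given estimators $\hat\rho_n$ of $\rho$ and $\hat A_n$ of $A(x_n)$, put $\hat c=\hat c_j-\hat A_n/(1-\hat\rho_n\mathbb 1_{\{j=0\}})$ and
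$$1+a\widehat{\mathcal M}_a^{(j,\mathrm{RB})}=d_n\,X_{n-k_n,n}^a\,\frac{D_j(x_n)}{\hat c}\exp\bigl(-\hat c\,\Delta_j-\hat A_nG(\hat c,\hat\rho_n,\Delta_j)\bigr).\tag{10}$$

For $j\ge1$, the second-order estimators can be made explicit. For $l=1,2,3$, let $x^{(l)}$ solve $u_j(x^{(l)})=u_j(x_n)-l$. Let $\hat c^{(l)}$ be $\hat c_j$ computed with $\lfloor ne^{-x^{(l)}}\rfloor$ order statistics, and set
$$\hat\lambda=\frac{\hat c^{(3)}-\hat c^{(2)}}{\hat c^{(2)}-\hat c^{(1)}},\qquad\hat\rho_n=-\log\hat\lambda,\qquad\hat A_n=\frac{\hat c^{(2)}-\hat c^{(1)}}{\hat\lambda^2-\hat\lambda}.\tag{11}$$

**Theorem 2 (Reduced-bias estimator, any depth).** *Assume (S$_j$) for some $j\ge0$, together with*

**(H$_1$)** $\sqrt{k_n}\,A(x_n)/D_j(x_n)=O(1)$,

**(H$_2$)** $L_n:=D_j(x_n)(\Delta_j+1/c)\to\infty$ *and* $L_n/\sqrt{k_n}\to0$,

**(H$_3$)** $\hat\rho_n\xrightarrow{P}\rho$ *and* $\hat A_n/A(x_n)\xrightarrow{P}1$.

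*Then $\widehat{\mathcal M}_a^{(j,\mathrm{RB})}$ satisfies (9), and $\mathbb P(\hat\jmath=j)\to1$. For $j\ge1$, the estimators (11) satisfy (H$_3$). For $j=0$, (9) remains true for orders $a=a_n\in[a_0,1/\gamma)$ with $a_0>0$; the normalization is then $L_n=\log d_n+1/(1-a_n\gamma)$.*

Let us compare with [1]. At depth 0, take $\hat A_n=-a\hat\beta_nH_n(n/k_n)^{\hat\rho_n}$. Their conditions (C$_1$), (C$_4$) and (C$_3$) then give (H$_1$), (H$_2$) and (H$_3$), and $\hat c$ is $1-a$ times the corrected Hill estimator. The term in $G$ is negligible, and $L_n\sim\log d_n$ for fixed $a$. So (9) reduces to (2).

Beyond that case, Theorem 2 covers orders with $1-a_n\gamma\to0$ more slowly than $k_n^{-1/2}$, and the critical order. The bias correction never increases the asymptotic variance. At positive depth, (H$_1$) limits the rate to the order of $1/|A(x_n)|$, which is at most a power of $\log n$.

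### 3.3 Estimator with data-driven depth

**Theorem 3 (All orders).** *Let $p_n\le1/n$ with $\log(1/(np_n))=o(\sqrt{\log n})$.*

*(i) If (R$_j$) holds for some $j$, then $\widehat{\mathcal M}_a^\star/\mathcal M_a(p_n)\to1$ almost surely.*

*(ii) If (I$_j$) holds for some $j$, then almost surely $\widehat{\mathcal M}_a^\star=+\infty$ for all large $n$.*

*(iii) Under (R$_j$), there is an intermediate sequence $(k_n)$, depending on $F$, $a$ and $(p_n)$, for which $\widehat{\mathcal M}_a^{(j)}$ satisfies (9) with $L_n/\sqrt{k_n}\to0$.*

By Proposition 1, for a tame heavy-tailed distribution, (i) and (iii) apply at every order where $\mathcal M_a$ is finite, and (ii) applies at every other order. No condition links $a$ and $\gamma$.

### 3.4 Optimality

Fix $a,B,\tau>0$, $0<c_-<c_+$ and $j\ge1$. Let $\mathcal F_j$ be the class of distributions such that, for some $c\in[c_-,c_+]$ and all $x\ge x_0$,
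$$r(x)=0,\qquad|c_j(x)-c|\le Be^{-\tau u_j(x)}.$$
Here and in the next class, $x_0$ is fixed and large enough for the constraint to keep $g$ positive. All members of $\mathcal F_j$ have $a\gamma=1$. For $p_n\le1/n$, put $\Delta^*=u_j(y_n)-u_j(\log n)$ and
$$\epsilon_n=B\,u_j(n)^{-\tau}\bigl(G(c_-,0,\Delta^*)+G(c_-,-\tau,\Delta^*)\bigr).$$

**Theorem 4 (Exact minimax error at the critical order).** *For any $p_n\le1/n$ and $\theta\in(0,1)$,*
$$\sup_{F\in\mathcal F_j}\mathbb P_F\bigl(|\mathcal E(\widehat{\mathcal M}_a^\star)|>(1+\theta)\epsilon_n\bigr)\to0,$$
$$\liminf_{n\to\infty}\ \inf_{\widetilde{\mathcal M}}\ \sup_{F\in\mathcal F_j}\mathbb P_F\bigl(|\mathcal E(\widetilde{\mathcal M})|>(1-\theta)\epsilon_n\bigr)\ge\tfrac12,$$
*where the infimum is over all estimators.*

For $j=1$ and $p_n=1/n$, the minimax error is $B(1/c_-+1/(c_-+\tau))(\log n)^{-\tau}$. For $j=2$, $\log n$ is replaced by $\log\log n$. The estimator uses none of $j$, $B$, $\tau$, $c_-$ and $c_+$.

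To obtain uniformity across the boundary, let $\mathcal G$ be the class of distributions such that, for some $\delta\in[0,1/2]$, some $c\in[c_-,c_+]$ and all $x\ge x_0$,
$$r(x)=0,\qquad\Bigl|1-ag(x)-\delta-\frac{1+c}x\Bigr|\le Bx^{-1-\tau}.$$
Then $\delta=1-a\gamma$, and $\delta=0$ corresponds to $\mathcal F_1$. Let
$$\varpi_n=\begin{cases}(\log n)^{-\tau c_-},&c_-<1,\\(\log n)^{-\tau}\log\log n,&c_-=1,\\(\log n)^{-\tau},&c_->1.\end{cases}$$

**Theorem 5 (Minimax rate across the boundary).** *Let $n^{-M}\le p_n\le1/n$ for a fixed $M$. There are constants $C_1,C_2>0$ such that:*

*(i) some estimator, depending on $c_-$ and $c_+$, satisfies $\sup_{F\in\mathcal G}\mathbb P_F(|\mathcal E|>C_2\varpi_n)\to0$;*

*(ii) every sequence of estimators satisfies $\liminf_n\sup_{F\in\mathcal G}\mathbb P_F(|\mathcal E|>C_1\varpi_n)\ge1/2$.*

Admitting nearly critical distributions thus slows the uniform rate exactly when $c_-\le1$. We do not claim that $\widehat{\mathcal M}_a^\star$ is uniformly consistent on $\mathcal G$.

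The last result shows that the convergence $D_j(1/c_j)'\to0$ in (R$_j$) cannot be relaxed to boundedness.

**Theorem 6 (The usual second-order condition is not enough).** *Let $a>0$ and $p_n\le1/n$. For every sequence of estimators, there is a distribution with $r=0$, $1\le c_1\le2$ and $|xc_1'|\le1$ under which $\mathcal E$ does not tend to zero in probability. This distribution has $\gamma=1/a$ and finite $\mathcal M_a$, and it satisfies the second-order condition [1, (10)] with $\rho=0$.*

## 4 Illustration on explicit distributions

All the distributions in [1, Table 8] have logarithmico-exponential densities, so Theorem 3 applies to them at every order. Their critical moment is infinite.

Suppose next that $\log X$ has a density $f$ such that, as $y\to\infty$,
$$(\log f)'(y)=-1/\gamma-\nu/y+O(y^{-2}),\qquad\nu>1.\tag{12}$$
This covers, with $\nu=3/2$, the inverse Gaussian and normal inverse Gaussian laws. Appendix B shows that, at $a=1/\gamma$, (S$_1$) holds with $c=\nu-1$, $A(x)\sim\nu^2\log x/x$ and $\rho=-1$. For $p_n=1/n$ and $k_n\asymp(\log n)^4/(\log\log n)^2$, Theorem 2 gives a centred Gaussian limit at rate $\log n/\log\log n$.

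When $\log X$ is inverse Gaussian with mean $\mu$ and shape $2\mu^2$, one has $\gamma=1$ and the ordinary CTE is finite. With $k_n^\star$ and the levels of Theorem 3, almost surely,
$$\widehat{\mathcal M}_1^{(0)}/\mathcal M_1(p_n)\to1/3,\qquad\widehat{\mathcal M}_1^\star/\mathcal M_1(p_n)\to1.$$

Other critical behaviours also occur for $a=1$. The tail $U(t)=t\exp(-\sqrt{\log t})$ satisfies (R$_1$) with $c_1\to\infty$. The tail $U(t)=t/(\log t\,(\log\log t)^2)$ has $c_2=1$.

## 5 Conclusion

The Gaussian limit of [1] extends to the integrability boundary once extrapolation is carried out on a suitable iterated logarithmic scale, and this scale can be selected from the data. For a fixed order with $a\gamma<1$, our rate is the same as theirs. At the boundary, the rate is polynomial under a power remainder and necessarily logarithmic over the classes $\mathcal F_j$. The sequences $(k_n)$ in the Gaussian limits depend on the distribution, as in [1]. The results are asymptotic, and finite-sample behaviour has not been studied.

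## A Appendix: Proofs

We write $k=k_n$. The letter $C$ denotes positive constants that may change between occurrences, and $Z$ is a standard exponential variable. The sample is represented as $X_i=U(e^{E_i})$ with independent standard exponential $E_i$.

### A.1 Preliminary results

The first lemma contains all the sampling theory that we need.

**Lemma 1.** *Assume (3).*

*(i) One has*
$$H_n=\overline g+\frac{\gamma}{\sqrt k}(\xi_n+o_P(1))+O_P(r_n),\qquad\log X_{n-k,n}=\psi(x_n)+O_P(k^{-1/2}+r_n).$$

*(ii) Suppose that $r=0$ and $|g|\le M$ on $[x_n-1,\infty)$. Then the event*
$$\Omega_n=\bigl\{|H_n-\overline g|+|\log X_{n-k,n}-\psi(x_n)|\le k^{-1/3}\bigr\}$$
*has probability at least $1-4\exp(-Ck^{1/3})$, where $C$ depends only on $M$.*

**Proof.** Let $Y=E_{n-k,n}$. The binomial Chernoff bound gives $\mathbb P(|Y-x_n|>t)\le2e^{-Ckt^2}$ for $0<t\le1$. Given $Y$, the $k$ excesses $E_1',\dots,E_k'$ over $Y$ are independent standard exponential variables.

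On $\{Y\ge x_n-1\}$, $H_n$ is within $2r_n$ of the average of $W_i=\psi(Y+E_i')-\psi(Y)$. The conditional mean of $W_i$ is $\mu(Y)$, where $\mu(x)=\int_0^\infty g(x+s)e^{-s}ds$.

Let $\eta_n=\sup_{x\ge x_n-1}|g(x)-\gamma|\to0$. Then $|W_i-\gamma E_i'|\le\eta_nE_i'$. Since $\mu'=\mu-g$, the function $\mu$ is $2\eta_n$-Lipschitz on $[x_n-1,\infty)$. Chebyshev's inequality now gives (i) with $\xi_n=k^{-1/2}\sum_i(E_i'-1)$.

In (ii), $\psi$ and $\mu$ are $2M$-Lipschitz and $|W_i|\le ME_i'$. Combine the bound on $Y$ with Bernstein's inequality, applied conditionally on $Y$. ∎

The next lemma is deterministic.

**Lemma 2.** *Fix $j\ge0$.*

*(i) One has $m_jD_j(x_n)=1+O(1/x_n)$, $m_{j+1}/m_j\to0$, $m_j\ge x_n^{-2}$ eventually, and*
$$D_j(x_n)\Delta_j=(\log d_n)\,\bigl(1+O(x_n^{-1}\log d_n)\bigr).$$

*(ii) Let $x\le y$, $c>0$ and $\Delta=u_j(y)-u_j(x)$. Let $I(v)$ be the integral of $(c_j-c)\,du_j$ over $u_j(x)\le u_j\le u_j(x)+v$. Then*
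$$\int_y^\infty\phi=V_j(x)\,\frac{e^{-c\Delta}}c\;\mathbb E\,e^{-I(\Delta+Z/c)},\qquad\mathbb E\int_0^{\Delta+Z/c}e^{\rho v}dv=G(c,\rho,\Delta).\tag{13}$$

**Proof.** Since $0\le D_j'/D_j\le C/x$, we have $1-Cs/x\le D_j(x)/D_j(x+s)\le1$ for $s\ge0$. Integrating in $s$, and using $D_{j+1}/D_j\to\infty$ and $D_j=o(x^2)$, gives (i).

By (6), $\int_y^\infty\phi=V_j(x)\int_\Delta^\infty e^{-cv-I(v)}dv$, which is the first identity. The second follows from $\mathbb P(\Delta+Z/c>v)=e^{-c(v-\Delta)_+}$. ∎

We turn to the selection rule (8).

**Lemma 3.** *Fix $j$ and $\varepsilon>0$. For $n$ beyond a deterministic bound, on $\{|\hat c_j|\ge\varepsilon\}$ one has $\hat\jmath\le j$ and $\hat\kappa_j/\hat\kappa_{\hat\jmath}=1+o(1)$, uniformly on this event. If also $|\hat c_j|\le1/\varepsilon$, then $\hat\jmath=j$.*

**Proof.** Eventually $|\hat\kappa_j|\ge\varepsilon m_j\ge\sqrt{m_jm_{j+1}}$, so $\hat\jmath\le j$. For $i<j$,
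$$\hat\kappa_i-\hat\kappa_j=m_{i+1}+\dots+m_j=O(m_{i+1})=o(\sqrt{m_im_{i+1}}).$$
If $\hat\jmath=i$, this difference is $o(|\hat\kappa_i|)$. If $|\hat c_j|\le1/\varepsilon$, then $\hat\kappa_i=O(m_{i+1})$, so $i$ is not selected. ∎

The next two lemmas evaluate and estimate the second-order terms.

**Lemma 4.** *Assume (S$_j$) and put $A_n=A(x_n)$. Then $r_n=o(A_n/D_j(x_n))$,*
$$\tilde c_j=c+\frac{A_n(1+o(1))}{1-\rho\mathbb 1_{\{j=0\}}},$$
*and*
$$\log T(y_n)=\log V_j(x_n)-c\Delta_j-\log c-A_nG(c,\rho,\Delta_j)+o(A_n).$$
*For $j=0$, these expansions are uniform in $a\in[a_0,1/\gamma)$.*

**Proof.** Write $u_j(x)=u_j(x_n)+v$. Then $A(x)/A_n\to e^{\rho v}$ locally uniformly in $v$. By Potter's bounds [4, Theorem 1.5.6], $|A(x)/A_n|\le2e^{\rho v/2}$ for $v\ge0$ and large $n$. This gives the bound on $r_n$.

Next, $\tilde c_j-c=\overline{A/D_j}/m_j$. For fixed $s$, the increment $u_j(x_n+s)-u_j(x_n)$ equals $s$ if $j=0$ and tends to 0 if $j\ge1$. Dominated convergence gives the expansion of $\tilde c_j$.

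Dominated convergence also shows that, in (13) with $x=x_n$,
$$I(v)=A_n\int_0^ve^{\rho s}ds+o(A_n)$$
uniformly in $v\ge0$. In particular $I=O(A_n)$ uniformly. The expansion of $\log T(y_n)$ follows from (13), uniformly in $c$ and $\Delta_j$, because $r$ changes $\log T(y_n)$ by at most $ar_n$.

For $j=0$, $A=-a(g-\gamma)$ depends on $a$ only through a factor, which gives the uniformity. ∎

**Lemma 5.** *Under (S$_j$) with $j\ge1$, the estimators (11) satisfy (H$_3$).*

**Proof.** We have $x^{(l)}\to\infty$. Since $u_j'\le1/x$ for large $x$, we also have $x^{(l)}\le x_n/e$. The three sample sizes in (11) are therefore intermediate, and eventually exceed $\sqrt n$. Rounding changes $x^{(l)}$ by $o(1)$.

Since $e^{u_j(x)}\le x$, Potter's bounds give $|A(x^{(l)})|\ge(\log n)^{-C}$. The sampling error of $\hat c^{(l)}$, which is $O_P(n^{-1/4}\log^2n)$, is thus negligible against $A(x^{(l)})$. Lemmas 1(i) and 4 yield
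$$\hat c^{(l)}=c+A_ne^{-\rho l}(1+o_P(1)),\qquad l=1,2,3.$$
Hence $\hat\lambda\xrightarrow{P}e^{-\rho}>1$ and $\hat A_n/A_n\xrightarrow{P}1$. ∎

### A.2 Proofs of main results

We repeatedly use two exact identities. By (5),
$$\hat c_j-\tilde c_j=-a(H_n-\overline g)/m_j.\tag{14}$$
By (4) and (7), when $\hat c_j$ and $\tilde c_j$ are positive,
$$\mathcal E(\widehat{\mathcal M}_a^{(j)})=b_n+a\bigl(\log X_{n-k,n}-\psi(x_n)\bigr)-(\hat c_j-\tilde c_j)\Delta_j-\log\frac{\hat c_j}{\tilde c_j}.\tag{15}$$

**Proof of Proposition 1.** (i) By (6),
$$(V_j/c_j)'=-\phi\,\bigl(1-D_j(1/c_j)'\bigr)\sim-\phi.$$
Since $\liminf c_j>0$, (6) also gives $V_j/c_j\to0$. Integrating shows that $T$ is finite and $T\sim V_j/c_j$, which is the claim.

(ii) The function $V_j$ is eventually increasing, so $\int^\infty V_j\,du_j=\infty$.

(iii) Take $r=0$. The germ $g$ has a limit, which must be $\gamma$. Each $c_i$ belongs to the Hardy field, so it has a limit.

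Suppose that all these limits are zero. By (6), $\log V_i=o(u_i)$ for every $i$. Since $V_{i+1}=u_iV_i$, we get $\log V_i\sim-\log u_i$. Thus $u_i^{-2}\le V_i\le u_i^{-1/2}$ eventually, for every $i$. There are two cases.

- If $\int^\infty\phi=\infty$, an antiderivative of $\phi$ tends to infinity and is $o(u_i)$ for every $i$.
- If $\int^\infty\phi<\infty$, then $1/T$ tends to infinity and is eventually at most $u_i$, for every $i$.

Both cases contradict tameness. So some $c_j$ has a nonzero limit.

If this limit is negative, (I$_j$) holds. If it is positive, then $\log c_j=O(\log x)$ by (5). The germ $xc_j'/c_j$ has a limit, which must then be finite. The germ $D_j(1/c_j)'$ also has a limit. This limit is zero, since otherwise $|1/c_j|\to\infty$ by integration against $du_j$. Hence (R$_j$) holds. ∎

**Proof of Theorem 1.** By (14) and Lemmas 1(i) and 2(i),
$$\hat c_j-\tilde c_j=-a\gamma D_j(x_n)k^{-1/2}(\xi_n+o_P(1))=o_P(\tilde c_j).$$
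The last two terms of (15) therefore add up to $a\gamma L_nk^{-1/2}(\xi_n+o_P(1))$. The second term is $O_P(k^{-1/2})$, which is negligible because $L_n\to\infty$. Finally, (9) follows from
$$\frac{\widehat{\mathcal M}_a-\mathcal M_a(p_n)}{1+a\mathcal M_a(p_n)}=\frac{e^{\mathcal E}-1}a.\qquad∎$$

**Proof of Corollary 1.** Take $\phi(x)=Cx^{-1-c}$, so that $c_1=\tilde c_1=c$ and $r_n=O((k/n)^\tau)=o(k^{-1/2})$. By (13), $|b_n|\le ar_n$. Theorem 1 applies. ∎

**Proof of Theorem 2.** Write $D=D_j(x_n)$. Condition (H$_1$) and Lemma 4 give $A_n=O(D/\sqrt k)$ and $r_n=o(k^{-1/2})$. By (14), Lemmas 1 and 4, and (H$_3$),
$$\hat c-c=-a\gamma Dk^{-1/2}(\xi_n+o_P(1)).$$
Since $D/(c\sqrt k)\le L_n/\sqrt k\to0$, we have $\hat c/c\xrightarrow{P}1$.

The partial derivatives of $G$ in $c$ and $\rho$ are bounded, uniformly in $c>0$ and $\Delta\ge0$, for $\rho$ in a compact subset of $(-\infty,0)$. Hence
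$$\hat A_nG(\hat c,\hat\rho_n,\Delta_j)=A_nG(c,\rho,\Delta_j)+o_P(A_n).$$
Subtracting the expansion of $\log T(y_n)$ in Lemma 4 gives
$$\mathcal E(\widehat{\mathcal M}_a^{(j,\mathrm{RB})})=O_P(k^{-1/2})-(\hat c-c)\Delta_j-\log(\hat c/c)+o_P(A_n).$$
As $c$ is bounded above, $A_n=O(L_n/\sqrt k)$. The right-hand side thus equals $a\gamma L_nk^{-1/2}(\xi_n+o_P(1))$, and (9) follows. For $j=0$, every step is uniform in $a\in[a_0,1/\gamma)$.

For fixed $a$, $\hat c_j\xrightarrow{P}c$, so Lemma 3 gives $\mathbb P(\hat\jmath=j)\to1$. The claim on (11) is Lemma 5. ∎

**Proof of Theorem 3.** *A deterministic approximation.* Assume (R$_j$) and let $1\le k\le k_n^\star$. Then $x_n\sim\log n$ and $(1+\log d_n)^2=o(x_n)$, uniformly in $k$. By Lemma 2(i), for fixed $i$ and uniformly over bounded $\kappa>0$,
$$\frac{D_i(x_n)}{\kappa/m_i}\,e^{-\kappa\Delta_i/m_i}\sim\frac{d_n^{-\kappa}}\kappa.\tag{16}$$

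The function $\kappa_j=c_j/D_j$ is positive and bounded, and $|\kappa_j'/\kappa_j|\le C/x$. So $\kappa_j(x+s)/\kappa_j(x)$ lies between $(1+s/x)^{-C}$ and $(1+s/x)^C$. It follows that $\tilde\kappa:=m_j\tilde c_j$ satisfies
$$\tilde\kappa=\kappa_j(x_n)(1+O(1/x_n))\sim\kappa_j(\log n)\sim\kappa_j(y_n).$$
Since $-\phi'/\phi=\kappa_j+\omega_j$ and $\omega_j=O(1/x)$,
$$\log\phi(y_n)=\log\phi(x_n)-\tilde\kappa\log d_n+O\bigl((1+\log d_n)^2/x_n\bigr).$$
Proposition 1(i) now gives
$$T(y_n)\sim\phi(x_n)\,d_n^{-\tilde\kappa}/\tilde\kappa.\tag{17}$$
By (16) and (17), $b_n\to0$ uniformly in $k\le k_n^\star$.

*Parts (i) and (ii).* The sequence $k=k_n^\star$ exceeds every power of $\log n$. By Lemma 1(ii) and the Borel–Cantelli lemma, $\Omega_n$ holds eventually, almost surely. On $\Omega_n$, (14) gives $\hat c_j-\tilde c_j\to0$.

Under (I$_j$), $\hat c_j$ is eventually below a negative constant. Lemma 3 gives $\hat\kappa_{\hat\jmath}<0$, which proves (ii).

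Under (R$_j$), $\hat c_j$ is eventually above a positive constant. Lemma 3 gives $\hat\jmath\le j$ and $\hat\kappa_{\hat\jmath}\sim\hat\kappa_j\sim\tilde\kappa$. Moreover,
$$(\hat\kappa_{\hat\jmath}-\tilde\kappa)\log d_n=O\bigl((x_n^{-1}+k^{-1/3})\log d_n\bigr)\to0.$$
Apply (16) with $i=\hat\jmath$ and $\kappa=\hat\kappa_{\hat\jmath}$, and compare with (17). This gives $\mathcal E(\widehat{\mathcal M}_a^\star)\to0$. Since $\mathcal M_a(p_n)\to\infty$, (i) follows.

*Part (iii).* Regard $L_n$ and $b_n$ as functions of $k$, and put $\sigma(k)=L_n(k)/\sqrt k$. Uniformly in $k\le k_n^\star$,
$$L_n(k)\sim\log\frac k{np_n}+\frac1{\kappa_j(\log n)}.$$
This quantity lies between a positive constant and $C(\log n)^2$. Hence
$$\beta_n:=\sigma(k_n^\star)+\max_{k\le k_n^\star}|b_n(k)|\to0.$$
Let $k_n$ be the smallest $k$ such that $\sigma(k)\le\sqrt{\beta_n}$. Then $k_n\le k_n^\star$, $k_n\to\infty$ and $\sigma(k_n)\sim\sigma(k_n-1)>\sqrt{\beta_n}$. So $\sigma(k_n)\to0$ and $b_n=o(\sigma(k_n))$. Finally, $L_n\to\infty$ and $\sqrt{k_n}\,\tilde c_j/D_j(x_n)\ge1/\sigma(k_n)\to\infty$. Theorem 1 applies. ∎

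**Proof of Theorem 4.** Put $\eta=Bu_j(n)^{-\tau}=Be^{-\tau u_j(\log n)}$.

*Upper bound.* All estimates are uniform over $\mathcal F_j$. With $k=k_n^\star$, we have $u_j(\log n)-u_j(x_n)\to0$. Therefore $\Delta_j=\Delta^*+o(1)$ and $\eta':=Be^{-\tau u_j(x_n)}\sim\eta$.

The class constraint gives $|\tilde c_j-c|\le\eta'$. In (13) with $x=x_n$, it gives $|I(v)|\le\eta'\int_0^ve^{-\tau s}ds\le\eta'/\tau$. Consequently,
$$|b_n|\le\eta'\,(\Delta_j+1/c)+\eta'\,G(c,-\tau,\Delta_j)+O(\eta^2)\le(1+o(1))\,\epsilon_n,$$
because $G$ is decreasing in $c$ and 1-Lipschitz in $\Delta$.

By Lemma 1(ii), $\mathbb P(\Omega_n)\to1$ uniformly. On $\Omega_n$, $\hat c_j-\tilde c_j=O(k^{-1/3}\log^2n)=o(\eta)$. So $\hat\jmath=j$ by Lemma 3, and the last three terms of (15) are $o(\epsilon_n)$.

*Lower bound.* Let $z_n=\log n+\log\log n$ and $\vartheta_n=u_j(z_n)-u_j(\log n)\to0$. Put $\eta''=\eta e^{-\tau\vartheta_n}$ and $c^*=c_-+\eta''$. Define $F_+$ and $F_-$ by a common function $U$ up to $e^{x_0}$ and, for $x\ge x_0$, by
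$$c_j(x)=c^*\pm\bigl(\eta''+Be^{-\tau u_j(x)}\bigr)\mathbb 1_{\{x>z_n\}}.$$
For large $n$, both distributions belong to $\mathcal F_j$, with $c=c^*\pm\eta''$. The two samples coincide unless some $E_i$ exceeds $z_n$, an event of probability at most $1/\log n$.

Apply (13) with $x=\log n$ and $c=c^*$. The corresponding integrals are $\pm I$, where
$$I(v)=\int_0^v(\eta''+\eta e^{-\tau s})\,\mathbb 1_{\{s>\vartheta_n\}}\,ds.$$
Since $0\le I(\Delta^*+Z/c^*)-I(\Delta^*)\le2\eta Z/c^*$,
$$\log\mathbb E\,e^{\mp I(\Delta^*+Z/c^*)}=\mp\,\mathbb E\,I(\Delta^*+Z/c^*)+O(\eta^2)=\mp\,\epsilon_n(1+o(1)).$$
The two values of $\log T(y_n)$ are thus $2\epsilon_n(1+o(1))$ apart. No estimate is within $(1-\theta)\epsilon_n$ of both. The two error probabilities therefore add up to at least $1-1/\log n$. ∎

**Proof of Theorem 5.** Let $\varpi(z)=\int_1^\infty(1-e^{-zs})s^{-1-c_-}ds$. This function is increasing and concave, with $\varpi(0)=0$. Splitting the integral at $s=1/z$ shows that $\varpi((\log n)^{-\tau})\asymp\varpi_n$.

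(i) Compute the Hill estimator with $\lceil n^{1/2}\rceil$ and $\lceil n^{1/4}\rceil$ order statistics. By Lemma 1(ii), with probability tending to one uniformly over $\mathcal G$, both estimators satisfy
$$1-aH_n=\delta+(1+c)m_1+O((\log n)^{-1-\tau}).$$
The two values of $m_1$ are equivalent to $2/\log n$ and $4/(3\log n)$. Solve these two linear equations, ignoring the remainders, and project the solution on $[0,1/2]\times[c_-,c_+]$. The result $(\check\delta,\check c)$ satisfies
$$\check\delta-\delta=O((\log n)^{-1-\tau}),\qquad\check c-c=O((\log n)^{-\tau}).$$

Now take $k=\lceil n^{1/2}\rceil$, so that $w=y_n/x_n\in[1,3M]$ for large $n$. Put
$$\Phi(z,c)=\log\int_w^\infty e^{-z(s-1)}s^{-1-c}ds.$$
The class constraint gives
$$\log T(y_n)=\log(x_n\phi(x_n))+\Phi(\delta x_n,c)+O((\log n)^{-\tau}).$$
We estimate this quantity by substituting $(k/n)X_{n-k,n}^a$, $\check\delta$ and $\check c$ for $\phi(x_n)$, $\delta$ and $c$.

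It remains to control $\Phi$. Let $S$ have density proportional to $e^{-zs}s^{-1-c}$ on $[w,\infty)$, with $z\ge0$ and $c\ge c_-$. By monotonicity of the likelihood ratio, $S$ is stochastically smaller than $wP$, where $\mathbb P(P>s)=s^{-c_-}$ for $s\ge1$. Hence $|\partial_c\Phi|=\mathbb E\log S\le C$. Also, for small $h>0$,
$$0\le\Phi(z,c)-\Phi(z+h,c)=-\log\mathbb E\,e^{-h(S-1)}\le C\,\mathbb E(1-e^{-hwP})\le C\varpi(h).$$
The total error is therefore $O(\varpi_n)$.

(ii) Let $F_0$ have $1-ag(x)=(1+c_-)/x$. Let $F_1$ be obtained by adding $\delta\,\mathbb 1_{\{x>2\log n\}}$ to this function, with $\delta=B(2\log n)^{-1-\tau}$. Both distributions lie in $\mathcal G$, and their samples coincide with probability at least $1-1/n$.

The ratio of the two values of $T(y_n)$ is $\mathbb E\exp(-\delta(y_nP-2\log n)_+)$. On $\{P\ge4\}$, we have $y_nP-2\log n\ge y_nP/2$. One minus this ratio is thus at least
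$$c_-4^{-c_-}\varpi(2\delta y_n)\ge C\varpi_n.$$
The conclusion follows as in Theorem 4. ∎

**Proof of Theorem 6.** Fix $U$ up to $e^{x_0}$, with $x_0$ large. Let $\mathcal C$ be the set of $C^1$ functions $c_1:[x_0,\infty)\to[1,2]$ such that $|xc_1'|\le1$. Each of them defines a distribution through $1-ag=(1+c_1)/x$.

For these distributions, $\gamma=1/a$ and $T(x)\le V_1(x)<\infty$. The function $g-\gamma=-(1+c_1)/(ax)$ has constant sign and is slowly varying as a function of $e^x$. So the second-order condition holds with $\rho=0$.

Suppose that a sequence of estimators is consistent for every element of $\mathcal C$, and put $3\varepsilon=(1-e^{-1})e^{-8}$. We construct functions $h_m\in\mathcal C$ that are constant, equal to 1 or 2, beyond a point $z_m$. Start from $h_1=1$ and $z_1=x_0$.

Given $h_m$, choose $n_m\ge4$ with $\log n_m\ge z_m$ such that, under $h_m$, $|\mathcal E|\le\varepsilon$ with probability at least $3/4$. Let $h_{m+1}$ agree with $h_m$ up to $2\log n_m$, move monotonically to the other constant before $e^3\log n_m$, and stay there.

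Apply (13) with $j=1$, $x=\log n_m$ and $c$ equal to the old constant. The function $I$ has constant sign, $|I(v)|\ge1$ for $v\ge4$, and $\mathbb P(\Delta+Z/c\ge4)\ge e^{-8}$. So $\log T(y_{n_m})$ changes by at least $3\varepsilon$.

Next choose $z_{m+1}\ge e^3\log n_m$ so large that any modification of $h_{m+1}$ beyond $z_{m+1}$, with values in $[1,2]$, changes $\log T(y_{n_m})$ by less than $\varepsilon$. This is possible because the contribution of $[z,\infty)$ to $T$ is at most $V_1(z)$, which tends to zero.

The pointwise limit $h$ of $(h_m)$ belongs to $\mathcal C$. Samples of size $n_m$ under $h$ and under $h_m$ coincide with probability at least $1-1/n_m$, while the two values of $\log T(y_{n_m})$ differ by at least $2\varepsilon$. Under $h$, we therefore have $|\mathcal E|\ge\varepsilon$ with probability at least $1/2$ at every $n_m$. This is a contradiction. ∎

## B Appendix: Calculations for the examples

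The inverse Gaussian density with mean $\mu$ and shape $\lambda$ is proportional to
$$y^{-3/2}\exp\Bigl(-\frac{\lambda y}{2\mu^2}-\frac{\lambda}{2y}\Bigr).$$
It satisfies (12) with $\gamma=2\mu^2/\lambda$ and $\nu=3/2$. For the normal inverse Gaussian law, (12) follows from the expansion $\mathsf K_1'(z)/\mathsf K_1(z)=-1-1/(2z)+O(z^{-2})$ of the modified Bessel function $\mathsf K_1$.

Assume (12), take $r=0$ and put $y=\psi(x)$. Then
$$g(x)=\int_0^\infty\frac{f(y+s)}{f(y)}\,ds=\gamma-\frac{\nu\gamma^2}y+O(y^{-2}),\qquad x=\frac y\gamma+\nu\log y+O(1).$$
Hence $y/\gamma=x-\nu\log x+O(1)$. For $a=1/\gamma$,
$$c_1(x)=x(1-ag(x))-1=\nu-1+\nu^2\,\frac{\log x}x+O(1/x),$$
which is (S$_1$).

In the inverse Gaussian case, $F$ is tame and $c_1\to1/2$, so the proof of Proposition 1(iii) gives (R$_1$). With $k_n^\star$, almost surely $\hat\kappa_1\sim m_1/2$, $\hat\kappa_0\sim3m_1/2$ and $m_1\log d_n\to0$. By (16), the ratio of the estimators at depths 0 and 1 tends to $1/3$. By (16) and (17), the estimator at depth 1 is consistent. This proves the limits stated in Section 4.
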